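\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithmic,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\oraclep}{\mathcal{O}_{\mP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

\title{Exact Convex Optimization over Polytopes with a Strongly Polynomial Number of Linear Optimization Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional gradient methods minimize a convex function over a polytope by solving a sequence of linear problems. For general polytopes, the known bounds on the length of this sequence are either exponential or depend on the accuracy, on a condition number, or on the bit length of the data. We show that none of these dependencies is necessary. Our main result is an algorithm that finds an \emph{exact} minimizer of any convex function over an unknown polytope in $\reals^n$, with $m$ facets and arbitrary real coefficients, using $O(mn^5\log(mn))$ calls to a linear optimization oracle. The dependence on $m$ is optimal up to the logarithm. In contrast, the fully corrective conditional gradient method may need $2^{n-1}$ calls when $m=2n$. Our number of calls remains polynomial for every polytope that has a polynomial-size extended formulation or a strongly polynomial linear optimization algorithm, even if neither is known.

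These results count only oracle calls. For simple polytopes and a lexicographic oracle we also bound the running time. We give a randomized reduction from exact separation to linear optimization that uses $\poly(m)$ operations on real numbers, with no assumption on the magnitudes or the rationality of the data.
\end{abstract}

\section{Introduction}

Conditional gradient methods \cite{FW,Jaggi} and column generation \cite{DW} access a polytope only through a routine that minimizes linear functions over it. They are useful when this routine is fast, or when it is all that we have. Their basic complexity measure is the number of calls to the routine.

Garber and Hazan \cite{GH} showed that over a polytope in $\reals^n$, a smooth and strongly convex function with condition number $\kappa$ can be minimized to relative error $\epsilon$ with $O(\kappa n\mu^2\log(1/\epsilon))$ calls. The parameter $\mu$ is inversely proportional to the smallest positive slack of a vertex in a constraint. It is unbounded even for triangles. Cutting plane methods avoid $\mu$ but keep the factor $\log(1/\epsilon)$, and when an exact solution is required this factor becomes a bit length or the logarithm of a condition number.

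A polytope is a finite object, so some bound that is free of numerical data must exist. The fully corrective method \cite{Wolfe} gives one, namely the number of vertices, but this is exponential in the size of the description. We ask whether a polynomial bound exists. In particular, if linear optimization over a polytope is strongly polynomial, does convex optimization need only a strongly polynomial number of linear optimization steps?

The main contribution of this work is a positive answer. The analysis in \cite{GH} rests on how far vertices are from facets. We use only which vertices lie on which facets. The vertices seen so far determine a finite list of candidates for the other vertices, and the oracle can answer outside this list only $mn$ times. While it answers inside the list, we can run a cutting plane method that measures progress by counting candidates instead of measuring volume. An algebraic version of this argument covers polytopes with exponentially many facets.

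\begin{table}[H]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Setting & Previous & This paper\\ \hline
Polytope with $m$ facets & $m^{O(n)}$ & $O(mn^5\log(mn))$\\ \hline
Affine image of a polytope with $m$ facets & $2^{O(m)}$ & $\poly(m,n)$\\ \hline
Linear optimization takes $\tau$ operations on $p$ reals & $2^{O(\tau)}$ & $\poly(n,p,\tau)$\\ \hline
Simple polytope, running time of separation & exponential & $\poly(m)$\\ \hline
\end{tabular}
\caption{Bounds that do not depend on numerical data. The first three rows count oracle calls for exact convex minimization, where the best previous bound that we know is the number of vertices. The last row counts expected operations with a lexicographic oracle.}\label{table}
\end{center}
\end{table}

The general algorithm takes exponential time between oracle calls. For simple polytopes we give a different algorithm that runs in polynomial time. It recovers facets exactly, one at a time, as they are needed. We do not know whether polynomial time is possible for degenerate polytopes. Table \ref{table} lists our results.

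\subsection{Related work}

\paragraph*{Conditional gradient methods}
The linear rates of the away-step, pairwise and fully corrective methods depend on the pyramidal width of the polytope \cite{LJ}, which plays the role of $1/\mu$. For arbitrary compact convex sets, cutting plane methods need $\poly(n)\log(1/\epsilon)$ calls; see the recent work of Halbey, Welzel and Pokutta \cite{HWP} and its references. Wolfe's method \cite{Wolfe} is finite. De Loera, Haddock and Rademacher \cite{DHR} proved an exponential lower bound for one of its insertion rules on explicit point sets. Our lower bound for the fully corrective method concerns polytopes with few facets and is much simpler.

\paragraph*{Exact optimization with oracles}
The equivalence of optimization and separation of Gr\"otschel, Lov\'asz and Schrijver \cite{GLS} assumes bounded bit length. So do its strengthenings by Frank and Tardos \cite{FT} and Jiang \cite{Jiang}. On real data the ellipsoid method has no bound in terms of the dimensions alone \cite{TW}. The closest work to ours is that of Dadush, V\'egh and Zambelli \cite{DVZ}. They solve linear programs with real data exactly from a separation oracle, with a number of calls that is logarithmic in a geometric condition number. They also show that no function of $n$ alone bounds the number of calls. Recovering a whole polytope from oracle answers is a different task, whose known bounds involve the number of vertices \cite{DEY}.

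\paragraph*{Techniques}
Querying a centerpoint of a finite set of candidate halfspaces comes from the learning of halfspaces over finite domains \cite{MT}. Bounding mistakes by the dimension of an algebraic set is familiar from the connection between online learning and model theory \cite{CF}. Polynomial decision trees for problems with no known polynomial algorithm go back to \cite{MadH}. Section \ref{sec:simple} uses gift wrapping \cite{CK}, an inequality of Radzik \cite{Radzik}, and the idea of jumping between a few critical scales, as in the method of Vavasis and Ye \cite{VY}.

\subsection{Paper Structure}
Section \ref{sec:prelim} contains definitions and standard tools, and Section \ref{sec:results} describes the results. Section \ref{sec:main} presents the main algorithm in terms of an object that we call a \emph{list rule}. Section \ref{sec:lists} constructs list rules. Section \ref{sec:simple} gives the polynomial-time algorithm for simple polytopes, and Section \ref{sec:lower} proves lower bounds.

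\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, and $\ball_r$ is the ball of radius $r$ around the origin. Throughout, $\mP\subset\reals^n$ is an unknown nonempty polytope. On input $c\in\reals^n$, the oracle $\oraclep$ returns a vertex of $\mP$ that minimizes $c\cdot x$, with ties broken arbitrarily. Facets are taken relative to the affine hull of $\mP$.

The objective $f:\reals^n\to\reals$ is convex and is known to the algorithm. It need not be smooth or strongly convex. Except in Section \ref{sec:simple}, we count only calls to $\oraclep$.

\begin{definition}
A polytope is $(p,\tau)$-generated if there is $\theta\in\reals^p$ such that each vertex can be computed from $1,\theta_1,\dots,\theta_p$ by at most $\tau$ additions, subtractions, multiplications and divisions.
\end{definition}

Different vertices may use different computations. The algorithm is given neither $\theta$ nor the computations. By increasing the parameters we assume that $p\geq1$ and $\tau\geq n+p$.

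\subsection{The Fully Corrective Method and List Rules}

For $(u,b)\in\reals^n\times\reals$ let
$$\val(u,b)=\inf\{f(x) \mid u\cdot x\geq b\}.$$
If the inequality $u\cdot x\geq b$ holds on $\mP$, which one oracle call decides, then $\val(u,b)\leq\min_{\mP}f$. A point that satisfies a convex combination of two inequalities satisfies one of them. Hence $\val$ is quasi-concave.

A \emph{certificate} for a finite nonempty set $A$ is a pair $(u,b)$ such that $u\cdot x\geq b$ on $A$ and $\val(u,b)=\min_{\conv A}f$. A certificate always exists. Indeed, the set $\{x \mid f(x)<\min_{\conv A}f\}$ is open and convex, so a hyperplane separates it from $\conv A$. If this set is empty we take $(0,0)$.

The fully corrective method keeps the set $A$ of vertices seen so far and tests a certificate for $A$. For differentiable $f$ it can query the gradient at a minimizer over $\conv A$. Each test either proves optimality or finds a new vertex. To do better we have to anticipate vertices that we have not seen.

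\begin{definition}[List rule]
A $(p,N)$-list rule for $\mP$ assigns to every sequence $v_1,\dots,v_k\in\reals^n$, $0\leq k\leq p$, a set $W(v_1,\dots,v_k)$ of at most $N$ points, such that there are no vertices $v_1,\dots,v_{p+1}$ of $\mP$ with
$$v_{k+1}\notin W(v_1,\dots,v_k)\qquad\text{for all } k=0,\dots,p.$$
\end{definition}

Each of our rules serves a whole class of polytopes, so using it requires no knowledge of the data of $\mP$.

\subsection{Standard Tools}

\begin{enumerate}
\item[(T1)] Every finite nonempty $X\subset\reals^d$ has a \emph{centerpoint}, that is, a point that lies in every convex set containing more than $\frac{d}{d+1}|X|$ points of $X$. This follows from Helly's theorem. Also, halfspaces cut out at most $(|X|+1)^{d+1}$ different subsets of $X$. See \cite{Mat}.
\item[(T2)] The common zero set in $\mathbb{C}^p$ of any family of polynomials of degree at most $\Delta\geq1$ has at most $\Delta^p$ irreducible components. This is the B\'ezout inequality \cite{HS}.
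\item[(T3)] Let $H$ be a polytope and let $q$ be an affine map with $q(H)\subseteq\ball_1$. Let $\Phi$ be an affine function plus $\frac{L}{2}\Vert q(x)-\xi\Vert^2$. After $t\geq1$ steps, the conditional gradient method for $\min_H\Phi$ has error at most $8L/(t+2)$ \cite[Theorem 1]{Jaggi}. It queries gradients of $\Phi$ at points of $H$, and its output is a convex combination of the starting point and the answers.
\item[(T4)] Given a linear optimization oracle for a $d$-dimensional polytope, one can find $d+1$ points in it such that every point of the polytope is an affine combination of them with coefficients in $[-2,2]$. This takes $\poly(d)$ calls and arithmetic operations. It is the barycentric spanner algorithm of \cite{AK}, applied after appending a coordinate $1$.
\end{enumerate}

\section{Our Results}\label{sec:results}

\paragraph*{Exact convex optimization}
We give a deterministic algorithm that returns an exact minimizer of $f$ over $\mP$ as a convex combination of oracle answers. The number of calls is
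\begin{enumerate}
\item $O(mn^5\log(mn))$ if $\mP$ has at most $m$ facets (Theorem \ref{thm:facets});
\item $O(n^2p^2\tau\log\tau)$ if $\mP$ is $(p,\tau)$-generated (Theorem \ref{thm:generated}). This covers extended formulations and strongly polynomial oracles (Corollary \ref{cor:generated}).
\end{enumerate}

The choice $f(x)=\Vert x-z\Vert^2$ gives exact projection, and hence exact separation. The same bounds hold for a local linear optimization oracle in the sense of \cite{GH}, with the ideal parameter $\rho=1$ in place of $\sqrt{n}\mu$. To minimize $c\cdot y$ over the points of $\mP$ within distance $r$ of $x\in\mP$, take
$$f(y)=c\cdot y+(\Vert c\Vert+1)\max\{0,\Vert y-x\Vert-r\}.$$
A point outside the ball is improved by moving it towards $x$, so the penalty is exact.

\paragraph*{Polynomial time for simple polytopes}
For a simple polytope with a lexicographic oracle, we decide membership exactly in expected time $\poly(m)$, and return either a violated facet or a convex decomposition (Theorem \ref{thm:simple}). Convex minimization over $\mP$ thereby reduces to at most $m$ explicit convex programs.

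\paragraph*{Lower bounds}
Every deterministic algorithm needs $m-3$ calls, already in the plane. The fully corrective method needs exponentially many. For curved sets there is no finite bound, even if the oracle runs in constant time and hides a single number (Section \ref{sec:lower}).

\section{An Exact Algorithm for Convex Optimization over Polyhedral Sets}\label{sec:main}

In this section we assume that we have a list rule for $\mP$. For a set $A$ of vertices and a lower bound $\ell$ on the optimum, let
$$\mD(A,\ell)=\{(u,b) \mid u\cdot a\geq b \text{ for all } a\in A, \ \val(u,b)>\ell\}.$$
These are the inequalities that $A$ does not refute and that would improve the lower bound. The set $\mD(A,\ell)$ is convex, since $\val$ is quasi-concave.

\begin{algorithm}[H]
\caption{List-based Convex Optimization}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: convex function $f$, list rule $W$
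\STATE $v_0\gets\oraclep(0)$, \ $k\gets0$
\STATE Start a phase: $X\gets W(v_1,\dots,v_k)\cup\{v_0\}$, \ $A\gets\{v_0\}$, \ $\ell\gets-\infty$
\STATE Let $\mC$ contain one certificate for each nonempty intersection of $X$ with a halfspace
\WHILE{$\mC\cap\mD(A,\ell)\neq\emptyset$}
\STATE Let $(u,b)$ be a centerpoint of $\mC\cap\mD(A,\ell)$, and let $v\gets\oraclep(u)$
\STATE If $v\notin X$, set $k\gets k+1$ and $v_k\gets v$, and go to line 3
\STATE $A\gets A\cup\{v\}$
\STATE If $u\cdot v\geq b$, set $\ell\gets\max\{\ell,\val(u,b)\}$
\ENDWHILE
\RETURN a minimizer of $f$ over $\conv A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Given a $(p,N)$-list rule for $\mP$, Algorithm \ref{alg:main} returns an exact minimizer of $f$ over $\mP$ after $O\big((p+1)n^2\log(N+2)\big)$ oracle calls.
\end{theorem}

By the definition of a list rule there are at most $p+1$ phases. The theorem thus follows from the next two lemmas.

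\begin{lemma}\label{lem:phase}
A phase makes at most $1+(n+1)(n+2)\ln(N+2)$ calls.
\end{lemma}
\begin{proof}
Consider an iteration that does not start a new phase. If $u\cdot v<b$, the new member of $A$ refutes $(u,b)$. Otherwise the new $\ell$ is at least $\val(u,b)$. In both cases the new set $\mD(A,\ell)$ is a convex subset of the old one that misses the centerpoint. By (T1) in dimension $n+1$, it keeps at most a fraction $1-\frac{1}{n+2}$ of the remaining members of $\mC$. Initially there are at most $(N+2)^{n+1}$ members, again by (T1).
\end{proof}

\begin{lemma}\label{lem:correct}
If Algorithm \ref{alg:main} returns a point, then this point minimizes $f$ over $\mP$.
\end{lemma}
\begin{proof}
Line 9 uses only inequalities that hold on $\mP$, so $\ell\leq\min_{\mP}f$. Consider the final set $A\subseteq X$, and let $U=\min_{\conv A}f$. Let $(u,b)$ be any certificate for $A$, and let $Y=\{x\in X \mid u\cdot x\geq b\}$. Since $A\subseteq Y$ and $\val(u,b)=U$, we have $\min_{\conv Y}f=U$.

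The set $\mC$ contains a certificate for $Y$. This certificate holds on $A$ and has value $U$. It is not in $\mD(A,\ell)$, because the loop has ended. Hence $U\leq\ell\leq\min_{\mP}f$. Since $\conv A\subseteq\mP$, the lemma follows.
\end{proof}

Lemma \ref{lem:correct} does not use the defining property of a list rule. If the parameters of a rule are unknown, we may therefore guess them, and double the guess whenever there are too many phases.

\section{Construction of a List Rule}\label{sec:lists}

We begin with polytopes that have few facets, where linear algebra suffices. We then treat the general case.

\subsection{Construction of a List Rule for Polytopes with Few Facets}

\begin{theorem}\label{thm:facets}
Let $m\geq2$. Any convex function can be minimized exactly over an unknown polytope in $\reals^n$ with at most $m$ facets using $O(mn^5\log(mn))$ oracle calls.
\end{theorem}

Consider the affine hulls of sets of at most $n$ of the points $v_1,\dots,v_k$. Let $W(v_1,\dots,v_k)$ consist of all $w$ such that $\{w\}$ is the intersection of at most $n$ of these hulls. Theorem \ref{thm:facets} follows from Theorem \ref{thm:main} and the next lemma.

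\begin{lemma}
$W$ is an $\big(mn,(mn+1)^{n^2}\big)$-list rule for every polytope in $\reals^n$ with at most $m$ facets.
\end{lemma}
\begin{proof}
A member of the list is specified by $n^2$ entries, each of which is an index in $[k]$ or a blank. This gives the bound on the size. The rest is clear if $\mP$ is a point, so let $d=\dim\mP\geq1$.

Let $v_1,\dots,v_k$ be vertices. For each facet $F$, let $L_F$ be the affine hull of those $v_j$ that lie on $F$. Then $L_F\subseteq\aff F$, and $L_F$ is spanned by at most $n$ of the $v_j$. With the convention $\dim\emptyset=-1$, the potential $\sum_F(\dim L_F+1)$ lies between $0$ and $mn$.

For any vertex $v$ there are facets $F_1,\dots,F_d$ containing $v$ such that $\bigcap_i\aff F_i=\{v\}$. If $v\in L_{F_i}$ for all $i$, then $\bigcap_iL_{F_i}=\{v\}$, so $v$ is on the list. Thus appending a vertex that is not on the list increases the potential. This can happen at most $mn$ times.
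\end{proof}

\subsection{Construction of a List Rule for Generated Polytopes}

\begin{theorem}\label{thm:generated}
Any convex function can be minimized exactly over an unknown $(p,\tau)$-generated polytope in $\reals^n$ using $O(n^2p^2\tau\log\tau)$ oracle calls.
\end{theorem}

A \emph{program} $\Pi$ is a sequence of $\tau$ arithmetic operations, each applied to the constant $1$, variables $t_1,\dots,t_p$ or earlier results, together with a choice of $n$ outputs. There are $M=2^{O(\tau\log\tau)}$ programs.

Evaluate a program on formal fractions, without cancelling common factors. Each operation at most doubles the degrees. So the $i$th output is a quotient $g^{\Pi}_i/h^{\Pi}_i$ of polynomials of degree at most $2^{\tau}$. If $\Pi$ does not divide by zero on the input $\theta$, then $h_i^{\Pi}(\theta)\neq0$, by induction on the operations.

Given points $v_1,\dots,v_k$ and programs $\Pi_1,\dots,\Pi_k$, define
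\begin{equation}\label{eq:variety}
Z=\{t\in\mathbb{C}^p \mid g_i^{\Pi_j}(t)=v_j(i)\,h_i^{\Pi_j}(t)\ \text{ for all } i\in[n],\ j\in[k]\}.
\end{equation}
We say that an irreducible component $C$ of $Z$ and a program $\Pi$ \emph{force} a point $w\in\reals^n$ if, for every $i$, the polynomial $h_i^{\Pi}$ is not identically zero on $C$ and $g_i^{\Pi}=w(i)h_i^{\Pi}$ on $C$. A pair $(C,\Pi)$ forces at most one point. Let $W(v_1,\dots,v_k)$ be the set of forced points, over all choices of $\Pi_1,\dots,\Pi_k$, $C$ and $\Pi$. Theorem \ref{thm:generated} follows from Theorem \ref{thm:main} and the next lemma.

\begin{lemma}
$W$ is a $(p,M^{p+1}2^{\tau p})$-list rule for every $(p,\tau)$-generated polytope.
\end{lemma}
\begin{proof}
The bound on the size follows from (T2). Let $\theta$ generate $\mP$. Let $v_1,v_2,\dots$ be vertices, each outside the list of its predecessors, and let $\Pi_j$ compute $v_j$ from $\theta$. Let $Z_k$ be the set in Eq. \eqref{eq:variety} for the first $k$ of these points and programs. Then $\theta\in Z_k$. Let $d_k$ be the largest dimension of an irreducible component of $Z_k$ that contains $\theta$. Thus $d_0=p$ and $d_k\geq0$.

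We claim that $d_{k+1}<d_k$. Let $C'$ be a component of $Z_{k+1}$ that contains $\theta$. It lies in some component $C$ of $Z_k$. Suppose that $C'=C$. The denominators of $\Pi_{k+1}$ do not vanish at $\theta\in C$, so $C$ and $\Pi_{k+1}$ force $v_{k+1}$. This contradicts the choice of $v_{k+1}$. Hence $C'$ is a proper closed subset of the irreducible set $C$, and $\dim C'<\dim C\leq d_k$. This proves the claim, so the sequence has at most $p$ terms.
\end{proof}

\begin{corollary}\label{cor:generated}
Any convex function can be minimized exactly over $\mP$ using
\begin{enumerate}
\item $\poly(m,n)$ oracle calls, if $\mP$ is an affine image of a polytope with $m$ facets;
\item $\poly(n,p,\tau)$ oracle calls, if some algorithm solves every linear problem over $\mP$ by at most $\tau$ arithmetic operations and comparisons on the objective and on $p$ fixed real numbers.
\end{enumerate}
The extended formulation, the algorithm and the numbers need not be known.
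\end{corollary}
\begin{proof}
In the first case, the polytope with $m$ facets has dimension at most $m$. Its inequalities and the affine map involve $O(m^2+mn)$ numbers. Each vertex of $\mP$ is obtained from these numbers by solving one linear system and applying the map.

In the second case, let $\theta$ be the fixed numbers. The objectives $c$ for which a given vertex $v$ is the unique minimizer form a nonempty open set. On each such $c$, the arithmetic operations performed by the algorithm form one of finitely many programs with input $(\theta,c)$. So some program $\Pi_v$ is used on a set of objectives that lies in no proper algebraic subset of $\reals^n$. As a rational function of $c$, the output of $\Pi_v$ is then identically $v$, and none of its divisors is identically zero. Choose $c^0$ at which all divisors of all the programs $\Pi_v$ are defined and nonzero. Every vertex $v$ is computed by $\Pi_v$ from $(\theta,c^0)$, so $\mP$ is $(p+n,\tau)$-generated.
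\end{proof}

\section{A Polynomial-Time Algorithm for Simple Polytopes}\label{sec:simple}

In this section we count all computation. We use the real-number model, in which an arithmetic operation, a square root, a comparison or a uniform sample from $[0,1]$ costs one unit. We make no claim about bit lengths.

The affine hull of $\mP$ can be found with $2n+1$ calls, so we assume that $\dim\mP=n\geq2$. We are given a bound $m>n$ on the number of facets. We assume that $\mP$ is \emph{simple}, that is, every vertex lies on exactly $n$ facets. For a fixed constraint matrix, this holds for almost every right-hand side that defines a polytope.

We also assume that the oracle is \emph{lexicographic}: given $c_1,\dots,c_k$, it returns a vertex that minimizes $(c_1\cdot x,\dots,c_k\cdot x)$ in lexicographic order. An algorithm that only adds, scales and compares costs provides such an oracle when it is run on vectors of costs. We call a face \emph{known} if we have its affine hull and a list of objectives whose lexicographic minimizers are exactly that face. Linear optimization over a known face takes one call.

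\begin{theorem}\label{thm:simple}
There is a randomized algorithm that receives points $z_1,\dots,z_T$ one at a time. For each point it returns either a facet inequality of $\mP$ that the point violates, or a convex decomposition of the point into at most $n+1$ vertices of $\mP$. It is always correct. In expectation it makes at most $(n+1)T+\poly(m)$ oracle calls and $T\cdot\poly(m)$ operations.

Moreover, any convex $f$ can be minimized exactly over $\mP$ with $\poly(m)$ expected calls and operations, and at most $m$ minimizations of $f$ over explicit polytopes with at most $m+1$ inequalities.
\end{theorem}

We first show how to find new facets once we have the $n$ facets at one vertex. The next two subsections then find such a vertex.

\subsection{Finding a new facet}

An \emph{outer model} is a polytope $\mQ\supseteq\mP$ defined by some facet inequalities of $\mP$ and one further inequality that is strict on $\mP$. Given $z\in\mQ$, standard ray shooting finds a vertex of the smallest face of $\mQ$ containing $z$, and decomposes $z$ into at most $n+1$ vertices of $\mQ$, in $\poly(m)$ operations.

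One call decides whether a vertex $w$ of $\mQ$ lies in $\mP$. Indeed, $w$ is the unique maximizer over $\mQ$ of the sum of its tight outer normals. Hence $w\in\mP$ if and only if maximizing this sum over $\mP$ returns $w$.

\begin{lemma}\label{lem:new}
Given an outer model $\mQ$ and two of its vertices $w\in\mP$ and $w'\notin\mP$, we can find a facet inequality of $\mP$ that is missing from $\mQ$ with $O(mn)$ calls and $\poly(m)$ operations.
\end{lemma}
\begin{proof}
We first reduce to the case that $w$ and $w'$ are adjacent. Let $G$ be the smallest face of $\mQ$ containing both, and suppose that $\dim G\geq2$. Intersect $G$ with a plane in $\aff G$ through $w$ and $w'$. The result is a polygon with at most $m+1$ edges, whose boundary lies in the relative boundary of $G$.

Let $w=y_0,y_1,\dots,y_l=w'$ be consecutive vertices of this polygon. Let $w_j$ be a vertex of the smallest face of $\mQ$ containing $y_j$. The smallest face containing the midpoint of $[y_j,y_{j+1}]$ is a proper face of $G$, and it contains $w_j$ and $w_{j+1}$. Test all the $w_j$, and replace $w,w'$ by a pair with $w_j\in\mP$ and $w_{j+1}\notin\mP$. After fewer than $n$ repetitions, $[w,w']$ is an edge of $\mQ$.

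At least $n$ inequalities of $\mQ$ are tight at $w$, and all of them are facet inequalities of $\mP$. Since $\mP$ is simple, they are exactly its $n$ facets at $w$. So $\mP$ and $\mQ$ coincide near $w$. Thus $[w,w']\cap\mP$ is an edge $[w,v]$ of $\mP$, and it is the intersection of $n-1$ known facets $F_1,\dots,F_{n-1}$. One call finds $v$. The inequality of the remaining facet $F$ at $v$ is violated by $w'$, so it is missing from $\mQ$.

The other $n-1$ edges at $v$ span $\aff F$. For each $j$, one of them lies in the two-dimensional face $\bigcap_{i\neq j}F_i$, which is a known polygon with at most $m$ edges. We compute this polygon with $O(m)$ calls, by repeatedly querying the outer normal of an unconfirmed edge of the hull of the vertices found so far. Each such call confirms an edge or finds a vertex. Doing this for every $j$ gives $F$.
\end{proof}

\subsection{Finding a wide facet}

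\begin{definition}
Let $0<\gamma\leq1$. A face $G$ of a polytope $H$ is $\gamma$-wide in $H$ if there is an affine map $q:\aff H\to\reals^{\dim G}$ with $q(H)\subseteq\ball_1$ and $q(G)\supseteq\ball_{\gamma}$.
\end{definition}

Let $F$ be a $\gamma$-wide facet of $H$. Use coordinates $(q,s)$ on $\aff H$, with $s\in\reals$, in which the inequality of $F$ is $s+u^*\cdot q\leq b^*$. Let $\sigma=b^*-s-u^*\cdot q$ be its slack. By the definition of wideness, for every $u$ we have
\begin{equation}\label{eq:sharp}
\gamma\Vert u-u^*\Vert\ \leq\ \max_H(s+u\cdot q)-b^*\ \leq\ \Vert u-u^*\Vert .
\end{equation}

The next lemma takes the place of a lower bound on the slacks of vertices. It shows that the slacks of the oracle's answers are controlled by one number per facet.

\begin{lemma}\label{lem:scales}
There are numbers $\alpha_i$, one for each facet of $H$ other than $F$, with the following property. If a vertex $v$ maximizes $s+u\cdot q$ over $H$ and $\sigma(v)>0$, then for some $i$,
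$$\gamma\,\sigma(v)\leq1/\alpha_i\leq\Vert u-u^*\Vert .$$
\end{lemma}
\begin{proof}
In the coordinates $(q,\sigma)$ the origin is in the relative interior of $F$. So the other facet inequalities can be written as $w_i\cdot q-\alpha_i\sigma\leq1$. They hold on $F$, which gives $\Vert w_i\Vert\leq1/\gamma$.

The vertex $v$ maximizes $(u-u^*)\cdot q-\sigma$ and is not on $F$. By linear programming duality, this objective equals $\sum_i\lambda_i(w_i\cdot q-\alpha_i\sigma)$, where $\lambda_i\geq0$ and $i$ ranges over the facets that are tight at $v$. The coefficient of $\sigma$ gives $\sum_i\lambda_i\alpha_i=1$. Evaluating at $v$ gives $\sum_i\lambda_i\leq\Vert u-u^*\Vert$. Hence some tight facet has $\alpha_i\geq1/\Vert u-u^*\Vert$. For this facet, $\alpha_i\sigma(v)=w_i\cdot q(v)-1\leq1/\gamma$.
\end{proof}

\begin{lemma}\label{lem:wide}
Let $\gamma=1/(12m^2n^4)$. Given a known face $H$ of dimension $d\geq1$, there is a procedure with $\poly(m)$ calls and operations that either fails or returns a facet of $H$. With probability at least $1-\frac{1}{2n}$ it returns a facet that is $\gamma$-wide in $H$.
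\end{lemma}
\begin{proof}
If $d=1$, return an endpoint. Otherwise choose any coordinates $(q,s)\in\reals^{d-1}\times\reals$ on $\aff H$.

\emph{Choosing the facet.} By (T4) we can change the coordinates $q$ so that $q(H)$ contains the cube $[0,\frac{1}{d-1}]^{d-1}$ and lies in $[-2,2]^{d-1}$. Choose $\zeta$ uniformly from the small cube. The facets whose outer normals have a positive $s$-component project onto cells that cover $q(H)$. The boundaries of these cells lie in at most $m^2$ hyperplanes. The probability that $\zeta$ is within distance $\epsilon$ of a given hyperplane is at most $2\epsilon n^2$.

Take $\epsilon=1/(4m^2n^3)$. With probability at least $1-\frac{1}{2n}$, the ball of radius $\epsilon$ around $\zeta$ lies in the cell of one facet $F$. Assume that this happens, and replace $q$ by $(q-\zeta)/(3n)$. Then $q(H)\subseteq\ball_1$ and $q(F)\supseteq\ball_{\gamma}$. Define $u^*,b^*,\sigma$ as above. They are not known to the procedure.

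\emph{One round.} We maintain $u$ and $r>0$ with $\Vert u-u^*\Vert\leq r$. By Eq. \eqref{eq:sharp} we may start with $u=0$ and $r=(\max_Hs-\min_Hs)/\gamma$. Let
$$\delta=\frac{\gamma}{4n},\qquad L=\frac{2}{\delta},\qquad\eta=\frac{\delta\gamma}{4}.$$
Let $\xi_1,\dots,\xi_d$ be the vertices of a regular simplex inscribed in $\ball_{\gamma/2}\subset\reals^{d-1}$. This simplex contains $\ball_{2\delta}$. For each $j$, start from the oracle's maximizer of $s+u\cdot q$ and use (T3) to find an $\eta$-minimizer $x_j\in H$ of
$$\Phi_j=-\frac{s+u\cdot q}{r}+\frac{L}{2}\Vert q-\xi_j\Vert^2.$$
This takes $\lceil 8L/\eta\rceil=\poly(m)$ steps. Let $s+u'\cdot q=b'$ be the hyperplane through $x_1,\dots,x_d$, and let
$$r'=\frac{\max_H(s+u'\cdot q)-b'}{\gamma}.$$
If $r'=0$, return the face cut out by this hyperplane. Otherwise continue with $(u',r')$.

\emph{Progress in a round.} Up to a constant, $\Phi_j=\sigma/r+\frac{L}{2}\Vert q-\xi_j'\Vert^2$, where $\xi_j'=\xi_j+\frac{u-u^*}{rL}$. We have $\Vert\xi_j'-\xi_j\Vert\leq\delta/2$, so $\xi_j'\in q(F)$ and this expression has minimum zero. Hence
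$$\sigma(x_j)\leq\eta r,\qquad\Vert q(x_j)-\xi_j\Vert\leq\sqrt{2\eta/L}+\delta/2\leq\delta.$$
Therefore the convex hull of the points $q(x_j)$ contains $\ball_{\delta}$, and $u',b'$ are well defined.

Let $\bar\sigma=\max_j\sigma(x_j)$. The affine function $b^*-b'+(u'-u^*)\cdot q$ equals $\sigma(x_j)$ at $q(x_j)$, so its values on $\ball_{\delta}$ lie in $[0,\bar\sigma]$. Thus $0\leq b^*-b'\leq\bar\sigma$ and $\Vert u'-u^*\Vert\leq\bar\sigma/(2\delta)$. Together with Eq. \eqref{eq:sharp} this gives
\begin{equation}\label{eq:round}
\Vert u'-u^*\Vert\ \leq\ r'\ \leq\ \frac{\bar\sigma}{\delta\gamma}\ \leq\ \frac{r}{4}.
\end{equation}
So the invariant is kept, and if $r'=0$ we return $F$.

\emph{Number of rounds.} Each $x_j$ is a convex combination of maximizers of objectives $s+\tilde u\cdot q$ with $\Vert\tilde u-u^*\Vert\leq(1+2L)r\leq5r/\delta$. If $r'>0$, then one of these maximizers has slack at least $\bar\sigma>0$. By Lemma \ref{lem:scales} and Eq. \eqref{eq:round}, there is a facet $i$ with
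$$\delta\gamma^2r'\leq1/\alpha_i\leq5r/\delta .$$
Suppose that the same $i$ serves rounds $t<t'$. Then $\delta^2\gamma^2r_{t+1}\leq5r_{t'}\leq5\cdot4^{t+1-t'}r_{t+1}$, so $t'-t=O(\log m)$. Hence there are $O(m\log m)$ rounds.

The procedure fails if it exceeds this bound or if the points $q(x_j)$ are affinely dependent. For any $\zeta$, a returned hyperplane supports $H$ and contains $d$ affinely independent points of $H$, so it defines a facet.
\end{proof}

\subsection{Rotating around a wide face}

A face of codimension two lies in exactly two facets. We now show how to pass from one of them to the other.

\begin{lemma}\label{lem:wrap}
Let $G\subset F\subset H$ be known faces of dimensions $d-2$, $d-1$ and $d$. There is a procedure that finds the other facet of $H$ containing $G$. If $G$ is $\gamma$-wide in $H$, it takes $O(m^2\log^2(2/\gamma))$ steps, each with one call and $\poly(n)$ operations.
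\end{lemma}
\begin{proof}
Choose independent affine functions $y,h$ on $\aff H$ that vanish on $G$, such that $h\geq0$ on $H$, and $h=0$ and $y\leq0$ on $F$. The facet we seek has the inequality $y\leq\lambda^*h$ for some $\lambda^*$.

We use Newton's method. Let $z_0$ maximize $h$ over $H$, and write $y_k,h_k$ for the values of $y,h$ at $z_k$. For $k\geq1$ let $\lambda_k=y_{k-1}/h_{k-1}$, and let $z_k$ maximize $y-\lambda_kh$, with value $\psi_k\geq0$. If $\psi_k=0$, then $y\leq\lambda_kh$ holds on $H$ and is tight on $G$ and at $z_{k-1}$, so we are done. Otherwise $h_k>0$ and $\lambda_{k+1}=\lambda_k+\psi_k/h_k$. From $y_{k+1}-\lambda_kh_{k+1}\leq\psi_k$ we obtain Radzik's inequality
\begin{equation}\label{eq:radzik}
\frac{\psi_{k+1}}{\psi_k}+\frac{h_{k+1}}{h_k}\leq1 .
\end{equation}

It suffices to count the steps $k\geq1$ with $\psi_{k+1}>0$. In such a step $z_k$ lies on neither of the two facets containing $G$. Let $q$ be the map given by wideness, which is used only in the analysis. Then $(q,y,h)$ are coordinates on $\aff H$ whose origin is in the relative interior of $G$. The facets not containing $G$ have inequalities $w_i\cdot q+\ell_i\leq1$, where $\ell_i=\alpha_iy+\beta_ih$ and $\Vert w_i\Vert\leq1/\gamma$. Let $K=1+1/\gamma$. We use two facts, the second of which follows from duality as in Lemma \ref{lem:scales}.
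\begin{enumerate}
\item[(a)] We have $\ell_i\leq K$ on $H$, and $|\ell_i|\leq K$ on facet $i$.
\item[(b)] The function $(y-\lambda_kh)/\psi_k$ is a convex combination of the $\ell_i$ of the facets that are tight at $z_k$.
\end{enumerate}
The values $\psi_k$ decrease. Group the steps into \emph{epochs} according to $\lfloor\log_2\psi_k\rfloor$.

\emph{Number of epochs.} By (b), some facet $i$ that is tight at $z_k$ has $\alpha_i\geq1/\psi_k$. By (a) and $h_{k+1}\leq h_k$,
$$\alpha_i\psi_{k+1}=\ell_i(z_{k+1})-\frac{h_{k+1}}{h_k}\ell_i(z_k)\leq2K .$$
So every later step $k'$ that selects the same facet has $1/\alpha_i\leq\psi_{k'}\leq2K/\alpha_i$. Each facet is therefore selected in $O(\log K)$ epochs, and there are $O(m\log K)$ epochs.

\emph{Length of an epoch.} Let $k_0$ be the first step of an epoch. Replace $y$ by $(y-\lambda_{k_0}h)/\psi_{k_0}$, and express all quantities in the new coordinates. The points $z_k$ do not change, and now $\lambda_{k_0}=0$ and $\psi_{k_0}=1$. For the steps of the epoch we have $\frac12\leq\psi_k\leq y_k\leq1$. By Eq. \eqref{eq:radzik}, $h_k$ at least halves from each step of the epoch to the next.

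Consider a step $k>k_0$ of the epoch. By (b), some facet $i$ that is tight at $z_k$ has
$$\beta_i\leq-\lambda_k/\psi_k\leq-1/(2h_{k-1}).$$
Suppose that this facet is also tight at $z_j$, where $k_0\leq j\leq k-2$. By (a), both $\alpha_i+\beta_ih_j/y_j$ and $\alpha_i+\beta_ih_k/y_k$ are at most $2K$ in absolute value. Also $h_j/y_j-h_k/y_k\geq h_j-2h_k\geq h_j/2$. Hence $|\beta_i|h_j\leq8K$, which gives
$$2^{k-1-j}\leq h_j/h_{k-1}\leq16K .$$
So each facet is selected $O(\log K)$ times in the epoch, and the epoch has $O(m\log K)$ steps.
\end{proof}

We can now prove Theorem \ref{thm:simple}.

\begin{proof}
Apply Lemma \ref{lem:wide} repeatedly to obtain known faces $\mP=G_n\supset G_{n-1}\supset\dots\supset G_0=\{v\}$. With probability at least $1/2$, each is $\gamma$-wide in the previous one, where $\gamma=1/(12m^2n^4)$.

In this case each $G_j$ is $\gamma^{n-j}$-wide in $\mP$. To see this, let $q$ show that $G$ is $\gamma_1$-wide in $\mP$, and let $q'$ show that $G'$ is $\gamma_2$-wide in $G$. The affine map $\varphi=q'\circ(q|_{\aff G})^{-1}$ sends $\ball_{\gamma_1}$ into $\ball_1$, so it sends $\ball_1$ into $\ball_{1/\gamma_1}$. Hence $\gamma_1\varphi\circ q$ shows that $G'$ is $\gamma_1\gamma_2$-wide in $\mP$.

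Since $\mP$ is simple, any $j$ edges at $v$ span a $j$-dimensional face. Number these edges so that $e_1,\dots,e_j$ span $G_j$. For $0\leq j<k\leq n$ let $H_{j,k}$ be the face spanned by $e_1,\dots,e_j,e_k$. The face $H_{k-1,k}=G_k$ is known. For $j\geq1$, the two facets of $H_{j,k}$ containing $G_{j-1}$ are $G_j$ and $H_{j-1,k}$. So Lemma \ref{lem:wrap}, with width $\gamma^n$, obtains $H_{j-1,k}$ from $H_{j,k}$ in $\poly(m)$ steps. We thus find all the edges $e_k=H_{0,k}$, and from them the $n$ facets at $v$. If a procedure fails or exceeds its bound, we start again. The expected number of attempts is at most two, and the result of a completed attempt is always correct.

Let $a_1,\dots,a_n$ be the outer normals at $v$, and let $a_0=-\sum_ia_i$. These $n$ facets and the inequality $a_0\cdot x\leq1+\max_{\mP}a_0\cdot x$ define an outer model $\mQ$. The point $v$ remains a vertex of $\mQ$ when facets are added.

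Consider a point $z$. If it violates a stored facet inequality, return that inequality. Next suppose that $z\in\mQ$. Decompose $z$ into at most $n+1$ vertices of $\mQ$ and test them. If all of them lie in $\mP$, they are vertices of $\mP$ and we return the decomposition. Otherwise apply Lemma \ref{lem:new} to $v$ and an infeasible vertex, add the new facet to $\mQ$, and consider $z$ again.

Finally, suppose that $z$ violates only the inequality with normal $a_0$. The segment $[v,z]$ then meets the face of $\mQ$ on which this inequality is tight. Every vertex of that face is outside $\mP$, so again Lemma \ref{lem:new} gives a new facet. At most $m$ facets are added during the whole run, and the first part of the theorem follows.

To minimize $f$, minimize it over $\mQ$ and submit the minimizer as $z$. If $z\in\mP$, it is optimal. Otherwise $\mQ$ has gained a facet and we repeat.
\end{proof}

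The last step also works with an $\epsilon$-minimizer over $\mQ$, computed for example by a first-order method. The output is then an $\epsilon$-minimizer over $\mP$, and the bound on the number of oracle calls does not depend on $\epsilon$.

\section{Lower bounds}\label{sec:lower}

All our lower bounds hold for the projection problem, $f(x)=\Vert x-z\Vert^2$. The first shows that Theorem \ref{thm:facets} is nearly tight in $m$. It is a standard adversary argument, in the spirit of the impossibility result of \cite{DVZ}.

\begin{theorem}
Every deterministic algorithm for exact projection onto a polygon with at most $m\geq4$ edges makes at least $m-3$ calls in the worst case.
\end{theorem}
\begin{proof}
Start with a triangle and a point $z$ outside it whose projection is in the relative interior of an edge. Call the edge that contains the projection \emph{critical}. Each nonzero query and its answer define a supporting halfplane. We keep the relative interior of the critical edge strictly inside all these halfplanes.

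If a query is zero or is not minimized on the whole critical edge, answer it from the current polygon. Otherwise add a vertex just beyond the critical edge, close to a relative interior point other than the projection, and return this vertex. If it is close enough, the earlier answers remain valid and the new projection lies in the relative interior of one of the two new edges. The new vertex is strictly inside the earlier halfplanes and is the unique minimizer of the current query, so the invariant is kept.

After $m-4$ calls the polygon has at most $m-1$ edges. Adding one more vertex in the same way changes the projection and none of the answers.
\end{proof}

Next we show that the usual choice of queries does not give a polynomial bound. The construction uses reflections, as in \cite{BN,KP}.

\begin{theorem}
For every $n\geq2$ there are a polytope in $\reals^n$ with at most $2n$ facets, a starting vertex and a point $z$, such that the fully corrective method makes at least $2^{n-1}$ calls before it reaches the projection of $z$.
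\end{theorem}
\begin{proof}
Let $J=2^{n-1}$ and $p_j=(2^{-j},4^{-j})$. Consider first the polygon $S=\conv\{0,p_0,\dots,p_{J-1}\}$ and the point $z=(2^{-J},0)$. Starting from $0$, the first answer is $p_0$. Suppose that the vertices found so far are $0,p_0,\dots,p_j$, where $j<J-1$. The projection of $z$ onto their hull lies in the relative interior of $[0,p_j]$, so the gradient is a positive multiple of $(-2^{-j},1)$. The function $t^2-2^{-j}t$ has the unique minimizer $t=2^{-j-1}$. Hence the iterate is not optimal and the next answer is $p_{j+1}$. The method thus visits all $J$ points.

We now lift $S$. Let $C_k$ be the cone generated by the vectors $(1,2^{-j},4^{-j})$ for $0\leq j<2^k$, and let $R=2^{k+1}-1$. The linear map $(a,b,c)\mapsto(2^Rc,b,2^{-R}a)$ sends the ray with index $j$ to the ray with index $R-j$. Also $2^Rc-a\geq0$ on $C_k$. Therefore
$$C_{k+1}=\{(a,b,c)+s\,(1,0,-2^{-R}) \mid (a,b,c)\in C_k,\ 0\leq s\leq2^Rc-a\}.$$
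Indeed, the right side is convex, and it is the union of the segments that join points of $C_k$ to their images. The ray $C_0$ needs one variable and one inequality, and each step adds one variable and two inequalities. Since $S=\{(b,c) \mid (a,b,c)\in C_{n-1},\ a\leq1\}$, the polygon $S$ is a linear image of a polyhedron in $\reals^n$ with $2n$ inequalities. All $n$ variables are nonnegative and their sum is $a$, so this polyhedron is bounded and has $0$ as a vertex.

Change coordinates so that the linear map is the projection onto the first two coordinates. Scale the other coordinates by $\delta>0$, and pad $z$ with zeros. In the planar run, each answer was the unique minimizer and showed by a positive margin that the iterate was not optimal. There are finitely many choices of vertices above the points $p_j$, and the projection onto the hull of finitely many points depends continuously on them. So for small $\delta$, the first $J$ answers project to $p_0,\dots,p_{J-1}$, and no earlier iterate is optimal.
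\end{proof}

Finally, the second part of Corollary \ref{cor:generated} does not extend beyond polytopes. For $0<s<1$ let
$$K_s=\conv\big(\{0\}\cup\{(t,t^2) \mid s\leq t\leq1\}\big).$$
Linear optimization over $K_s$ takes $O(1)$ operations on the objective and the single number $s$.

\begin{theorem}
No deterministic algorithm projects every point exactly onto every set $K_s$, with $s$ unknown, using a bounded number of linear optimization calls.
\end{theorem}
\begin{proof}
Fix $J$, let $s\in\{4^{-1},\dots,4^{-J}\}$, and let $z=(4^{-J-1},0)$. The projection of $z$ is a positive multiple of $(1,s)$, so it determines $s$.

A query minimizes a quadratic function of $t$ over $\{0\}\cup[s,1]$. Unless this function is a positive multiple of $t^2-\lambda t$ with $\lambda>0$, one of $t=0$ and $t=1$ is optimal for all $s$. In the remaining case, $t=\min\{\lambda/2,1\}$ is optimal if $s\leq\lambda/2$, and $t=0$ is optimal if $s\geq\lambda$. At most one of our values of $s$ lies in between. So the oracle can give at most three different answers to any query, and at least $\log_3J$ calls are needed.
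\end{proof}

\end{document}
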